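\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,bm,mathtools,booktabs}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\MI}{I(X{\,:\,}B)_\rho}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Exact Order of the Error in Quantum Soft Covering above the Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

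\begin{abstract}
How small is the error of quantum soft covering once we look past its exponent? We consider a classical-quantum channel with a finite input alphabet, a finite-dimensional output and positive mutual information, together with a random codebook of fixed rate $R$ above that mutual information. Cheng and Gao bounded the expected trace distance at blocklength $n$ by $\e^{-n\mathsf E(R)}$. We prove that it equals $n^{-\beta}\e^{-n\mathsf E(R)}$ up to constant factors, and we compute $\beta$ for both the random i.i.d.\ codebook and the random constant composition codebook. The power $\beta$ contains a term with no classical counterpart, which is present exactly when the optimal reference state fails to commute with some output state. For the constant composition codebook, $\beta$ also counts the mutually orthogonal components of the channel, and our lower bound shows that the sandwiched Augustin information gives the exact error exponent.
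\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $x\mapsto\rho_x$ be a classical-quantum (c-q) channel from a finite alphabet $\cX$ to the states on a finite-dimensional space $\cH_B$, and let $p$ be a distribution on $\cX$. A word $x^n$ produces the state $\rho_{x^n}=\rho_{x_1}\otimes\cdots\otimes\rho_{x_n}$. In \emph{quantum soft covering}, one draws $M$ independent codewords and compares the mixture of their outputs with the mean output. The error is
\begin{equation}\label{eq:error}
\varepsilon_n(M):=\frac12\,\E\Big\|\frac1M\sum_{i=1}^M\rho_{X^n(i)}-\E\rho_{X^n}\Big\|_1 .
\end{equation}
In the \emph{random i.i.d.\ codebook}, each codeword has law $p^{\otimes n}$. In the \emph{random constant composition codebook}, it is uniform on the words of type $p$.

Soft covering goes back to Wyner \cite{Wyn} and to Han and Verd\'u \cite{HV}, and its quantum version to Ahlswede and Winter \cite{AW}. For a rate $R$ above the mutual information $\MI$, Cheng and Gao \cite{CG} proved that
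\begin{equation}\label{eq:CG}
\varepsilon_n(\lceil\e^{nR}\rceil)\le\e^{-n\mathsf E(R)},\qquad
\mathsf E(R):=\begin{dcases}
\sup_{1<\alpha\le2}\tfrac{\alpha-1}{\alpha}\big(R-I^*_\alpha(X{\,:\,}B)_\rho\big)&\text{(i.i.d.)},\\
\sup_{1<\alpha\le2}\tfrac{\alpha-1}{\alpha}\big(R-\breve I^*_\alpha(X{\,:\,}B)_\rho\big)&\text{(constant composition)},
\end{dcases}
\end{equation}
where $I_\alpha^*$ and $\breve I_\alpha^*$ are the sandwiched R\'enyi and Augustin informations. Recently, Cheng, Gao, Li and Qiu \cite{CGLQ} showed that the i.i.d.\ exponent is exact, so that the error is $\e^{-n\mathsf E(R)+o(n)}$ for that codebook. Exact exponents are also known when the error is measured by a sandwiched R\'enyi divergence of order at least two \cite{LQZ}. For classical channels, Yagli and Cuff \cite{YC} found the exact exponents of both codebooks, and Yassaee \cite{Yas} determined the error of the i.i.d.\ codebook up to constant factors.

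We determine the error up to constant factors for c-q channels. For both codebooks and every $R>\MI>0$, we prove (Theorem~\ref{theo:main})
\begin{equation}\label{eq:intro}
\varepsilon_n(\lceil\e^{nR}\rceil)=\Theta\big(n^{-\beta}\e^{-n\mathsf E(R)}\big),\qquad
\beta=\begin{dcases}
\frac1{2\alpha}+\frac{\alpha-1}{2\alpha}\,(\chi+\zeta+\kappa),&\alpha<2,\\
\frac{\chi+\kappa}{4},&\alpha=2.
\end{dcases}
\end{equation}
Here $\alpha$ is the optimal order in \eqref{eq:CG}. The three integers are defined from a single use of the channel in Section~\ref{sec:notation}. The index $\chi$ is $0$ if the optimal reference state commutes with every $\rho_x$, and is $1$ otherwise. The index $\zeta\in\{0,1\}$ extends the classical notion of a singular channel. Finally, $\kappa=0$ for the i.i.d.\ codebook, while for the constant composition codebook $\kappa+1$ is the number of mutually orthogonal components of the channel. When $\kappa=0$, the values of $\beta$ are as follows.
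\begin{center}
\begin{tabular}{lccc}
\toprule
&$\alpha<2$, nonsingular&$\alpha<2$, singular&$\alpha=2$\\
\midrule
$\chi=0$&$1/(2\alpha)$&$1/2$&$0$\\
$\chi=1$&$1/2$&$1-1/(2\alpha)$&$1/4$\\
\bottomrule
\end{tabular}
\end{center}

For classical channels and the i.i.d.\ codebook, the first row is Yassaee's result \cite[Theorem~3]{Yas}. The second row shows that noncommutativity lowers the error by a further power of $n$. In particular, \eqref{eq:intro} improves \eqref{eq:CG} by a polynomial factor except when $\alpha=2$ and $\chi=\kappa=0$, in which case \eqref{eq:CG} is tight up to a constant. It also identifies the $o(n)$ term of \cite{CGLQ} as $-\beta\log n+O(1)$. For the constant composition codebook, to our knowledge, even the exactness of the exponent was open for c-q channels.

Our proof first compares the error with a testing problem that has a quadratic constraint. This step follows known ideas, in particular those of Regula and Cheng \cite{RC} for privacy amplification. The main work is to evaluate the testing problem without losing any power of $n$. Pinching with a universal symmetric state, as in \cite{HT,CGLQ}, is too costly for this purpose. We group the eigenvalues of the reference state into geometric bins, a device familiar from \cite{TH}, and prove a one-shot upper bound and a one-shot lower bound in terms of these bins (Theorems~\ref{theo:upper} and~\ref{theo:lower}). Fourier estimates show that the two bounds have the same order on $n$ letters. As in \cite{Yas}, the analysis uses a change of measure and a threshold shifted by a multiple of $\log n$.

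Section~\ref{sec:notation} defines the information quantities and states the main theorem. Section~\ref{sec:ach} proves the achievability and Section~\ref{sec:conv} the ensemble converse. Section~\ref{sec:concl} concludes, and Appendix~\ref{app} contains the two Fourier estimates.

\section{Notation and Information Quantities}\label{sec:notation}

Logarithms are natural, and $\|\cdot\|_r$ is the Schatten $r$-norm. For a positive semi-definite operator, the logarithm and all powers are set to zero on the kernel. Spectral projections are written as $\ind_J(A)$ or $\{A>t\}$. After discarding unused letters and dimensions, we assume $p(x)>0$ for all $x$ and $\rho_B:=\sum_xp(x)\rho_x>0$. For the constant composition codebook, $n$ always ranges over the blocklengths for which every $np(x)$ is an integer. The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the channel, on $p$ and on $R$, but not on $n$ or $M$.

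For $\alpha>1$, the sandwiched R\'enyi divergence \cite{MDS,WWY} is
\[
D_\alpha^*(\rho\|\sigma):=\frac1{\alpha-1}\log\Tr\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha .
\]
It decreases to the relative entropy $D(\rho\|\sigma)$ as $\alpha\downarrow1$. With $\rho_{XB}=\sum_xp(x)|x\rangle\langle x|\otimes\rho_x$, we have $\MI=\sum_xp(x)D(\rho_x\|\rho_B)$ and
\[
I_\alpha^*(X{\,:\,}B)_\rho:=\inf_\sigma D^*_\alpha(\rho_{XB}\|p\otimes\sigma),\qquad
\breve I_\alpha^*(X{\,:\,}B)_\rho:=\inf_\sigma\sum_xp(x)D^*_\alpha(\rho_x\|\sigma),
\]
where $\sigma$ runs over the invertible states on $\cH_B$.

We parametrize the order by $s=(\alpha-1)/\alpha\in(0,\frac12]$. Put $A_x:=\sigma^{-s/2}\rho_x\sigma^{-s/2}$ and
\[
Q_x:=\begin{cases}\sum_{x'}p(x')\Tr A_{x'}^\alpha&\text{(i.i.d.)},\\ \Tr A_x^\alpha&\text{(constant composition)},\end{cases}
\qquad f(s,\sigma):=(1-s)\sum_xp(x)\log Q_x .
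\]
For either codebook, $\mathsf E(R)=\sup_{s,\sigma}\{sR-f(s,\sigma)\}$. We call a maximizer $(s,\sigma)$ an \emph{optimal pair}. The \emph{tilted outputs} $\omega_x:=A_x^\alpha/Q_x$ satisfy
\begin{equation}\label{eq:tilt}
\rho_x=Q_x^{1-s}\,\sigma^{s/2}\omega_x^{1-s}\sigma^{s/2},\qquad\sum_xp(x)\Tr\omega_x=1 .
\end{equation}
Their mean information and variance are
\[
\bar R:=\sum_xp(x)\Tr[\omega_x(\log\omega_x-\log\sigma)],\qquad
v:=\min_{(c_x)}\sum_xp(x)\big\|(\log\omega_x-\log\sigma-c_x)\,\omega_x^{1/2}\big\|_2^2 .
\]
The minimum is over real numbers $c_x$, which must all be equal in the i.i.d.\ case.

The fixed-point equation in the next lemma is due to Hayashi and Tomamichel \cite[Lemma~5]{HT} and to Mosonyi and Ogawa \cite[Theorem~III.14]{MO}.

\begin{lemm}[Optimal pairs]\label{lemm:pair}
Let $R>\MI$. An optimal pair exists, and every optimal pair satisfies
\begin{equation}\label{eq:fixed}
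\sum_xp(x)\,\omega_x=\sigma .
\end{equation}
If $s<\frac12$, then $\bar R=R$ and $v>0$. If $s=\frac12$, then $\bar R\le R$, with strict inequality when $v=0$.
\end{lemm}

\begin{proof}
Taking $\sigma=\rho_B$ and $s$ small shows that $\mathsf E(R)>0$. Since $D_\alpha^*\ge D$,
\begin{equation}\label{eq:flower}
f(s,\sigma)\ge s\big(\MI+D(\rho_B\|\sigma)\big).
\end{equation}
We may therefore restrict to $s\ge\mathsf E(R)/(2R)$ and $D(\rho_B\|\sigma)\le R$. This is a compact set on which $\sigma$ is invertible, so the supremum is attained.

The function $f$ is smooth, because $\Tr A_x^\alpha=\Tr(\rho_x^{1/2}\sigma^{-s}\rho_x^{1/2})^\alpha$ and the operator on the right has a fixed support. The expression $f(s,\sigma)+s\log\Tr\sigma$ is invariant under scaling of $\sigma$, so an optimal $\sigma$ minimizes it among all positive definite operators. Perturb $\sigma^{-s}$ to $\sigma^{-s/2}(1+th)\sigma^{-s/2}$ with $h$ Hermitian. At $t=0$, the derivative of $\Tr A_x^\alpha$ is $\alpha\Tr[A_x^\alpha h]$, and that of $\Tr\sigma$ is $-s^{-1}\Tr[\sigma h]$. Hence $\sum_xp(x)\Tr[\omega_xh]=\Tr[\sigma h]$ for all $h$, which is \eqref{eq:fixed}.

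Next, $\partial_s\Tr A_x^\alpha=\alpha\Tr[A_x^\alpha(\log A_x^\alpha-\log\sigma)]$, which gives $\partial_sf=\bar R$. Thus $\bar R\le R$, with equality if $s<\frac12$. Suppose finally that $v=0$. Then an eigenvector of $\omega_x$ with eigenvalue $\lambda>0$ is an eigenvector of $\sigma$ with eigenvalue $\lambda\e^{-c_x}$. By \eqref{eq:tilt}, $\rho_x=Q_x^{1-s}\e^{-sc_x}\omega_x$. Taking traces, and averaging over $x$ in the i.i.d.\ case, we get $\rho_x=\omega_x$. So $\sigma=\rho_B$ and $\bar R=\MI<R$, which forces $s=\frac12$.
\end{proof}

From now on we fix $R>\MI>0$ and an optimal pair $(s,\sigma)$ for the codebook under consideration. We define three indices.
\begin{itemize}
\item \emph{Noncommutativity.} Let $\chi=0$ if $\sigma$ commutes with every $\rho_x$ (equivalently, with every $\omega_x$), and $\chi=1$ otherwise.
\item \emph{Singularity.} Let $\zeta=1$ if there are a Hermitian operator $G$ on $\cH_B$ and real numbers $g_x$, all zero in the i.i.d.\ case, such that
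\begin{equation}\label{eq:singular}
(\log\omega_x)\,\omega_x=(G+g_x)\,\omega_x\quad\text{for all }x .
\end{equation}
Otherwise let $\zeta=0$. Taking adjoints shows that such a $G$ commutes with each $\omega_x$, and hence with $\sigma$.
\item \emph{Components.} Join $x$ and $x'$ by an edge when $\Tr[\rho_x\rho_{x'}]>0$. For the constant composition codebook, let $\kappa+1$ be the number of connected components of this graph. For the i.i.d.\ codebook, let $\kappa=0$.
\end{itemize}

\begin{theo}[Exact order of quantum soft covering]\label{theo:main}
Let $\cX$ and $\dim\cH_B$ be finite, and let $R>\MI>0$. For either random codebook, let $(s,\sigma)$ be an optimal pair and put
\[
\beta:=\frac{1-s}2+\frac s2(\chi+\zeta+\kappa)\quad\text{if }s<\tfrac12,\qquad\qquad\beta:=\frac{\chi+\kappa}4\quad\text{if }s=\tfrac12 .
\]
Then, for all sufficiently large $n$ and all $M$ with $|\log M-nR|\le\sqrt n$,
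\[
\varepsilon_n(M)\asymp n^{-\beta}M^{-s}\e^{nf(s,\sigma)} .
\]
In particular, $\varepsilon_n(\lceil\e^{nR}\rceil)\asymp n^{-\beta}\e^{-n\mathsf E(R)}$.
\end{theo}

The theorem is the combination of Propositions~\ref{prop:ach-iid}, \ref{prop:ach-cc}, \ref{prop:conv-iid} and~\ref{prop:conv-cc}.

\begin{remark}
By convexity of the norm, $\varepsilon_n(M)$ is non-increasing in $M$. Hence the smallest $M$ with $\varepsilon_n(M)\le\e^{-n\mathsf E(R)}$ satisfies $\log M=nR-(\beta/s)\log n+O(1)$.
\end{remark}

\begin{remark}
Here are two examples with the constant composition codebook. For the noiseless channel, $s=\frac12$, $\chi=0$ and $\kappa=|\cX|-1$. The theorem gives $\varepsilon_n(M)\asymp(|T_p^n|/M)^{1/2}$, where $T_p^n$ is the type class, as expected for an empirical distribution.

Suppose instead that the outputs are pure, the graph is connected, and $\rho_B$ is not maximally mixed. The $\omega_x$ are pure states, so $\zeta=1$ with $G=0$. If $\sigma$ commuted with all outputs, connectedness would make it a multiple of the identity, and \eqref{eq:fixed} would give $\rho_B=\sigma$. So $\chi=1$. We obtain $\beta=(1+s)/2$ when $s<\frac12$, and $\beta=\frac14$ when $s=\frac12$.
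\end{remark}

\subsection*{One-shot quantities}
Let $y\mapsto\brho_y$ be any c-q channel with a finite input set and a finite-dimensional output, and let $Y$ be a random input with law $q$. Write $\varepsilon(M)$ for the error \eqref{eq:error} with $M$ independent copies of $Y$ as codewords. For a family of operators $A=(A_y)$ indexed by the support of $q$, put
\[
\E A:=\E A_Y,\qquad\tau[A]:=\E\Tr A_Y,\qquad\|A\|_r:=\tau[|A|^r]^{1/r},\qquad\|A\|_\infty:=\max_y\|A_y\|_\infty .
\]
Products and functions of families are taken for each $y$, and a single operator is regarded as a constant family. Given $s\in(0,\frac12]$ and an invertible state $\bsig$, we can write, as in \eqref{eq:tilt},
\begin{equation}\label{eq:oneshot}
\brho=\Lambda\,\bsig^{s/2}\bom^{1-s}\bsig^{s/2},\qquad\bom\ge0,\quad\tau[\bom]=1,\quad\Lambda=\e^{sD_\alpha^*(\brho_{YB}\|q\otimes\bsig)} .
\end{equation}
Let $K:=\log\bsig$, $L:=\log\bom$ and $P_k:=\ind_{[k,k+1)}(K)$ for $k\in\mathbb Z$. Following Nussbaum and Szko{\l}a \cite{NS}, define real random variables $\mathsf K,\mathsf L,\mathsf Z$ by
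\[
\Pr[\mathsf K\in J,\ \mathsf L\in J']=\tau[\bom\,\ind_{J'}(L)\,\ind_J(K)],\qquad\mathsf Z:=\mathsf L-\mathsf K .
\]

At blocklength $n$, we take $Y=X^n$ and $\bsig=\sigma^{\otimes n}$. For both codebooks,
\[
\bom_{x^n}=\omega_{x_1}\otimes\cdots\otimes\omega_{x_n},\qquad\Lambda=\e^{nf(s,\sigma)} .
\]
The characteristic function $\tau[\bom\e^{\ii uL}\e^{\ii tK}]$ factorizes, so $(\mathsf K,\mathsf L)$ is distributed as a sum of $n$ independent bounded vectors. The variable $\mathsf Z$ has mean $n\bar R$ and variance $nv$. When $\zeta=1$, let $G_n$ be the sum of the $n$ copies of $G$ acting on the separate tensor factors, plus the constant $n\sum_xp(x)g_x$. Then $G_n$ commutes with $K$, and $L\bom=G_n\bom$.

We use the Berry--Esseen theorem \cite[\S XVI.5]{Fel} in the following form. Let $S$ be a sum of $n$ independent, uniformly bounded variables with $\operatorname{Var}S\gtrsim n$. Then its distribution function is uniformly within $O(n^{-1/2})$ of the normal one with the same mean and variance. In particular, for every interval $J$,
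\begin{equation}\label{eq:BE}
\Pr[S\in J]\lesssim(1+|J|)\,n^{-1/2}.
\end{equation}

\section{Achievability}\label{sec:ach}

We work in the one-shot setting \eqref{eq:oneshot}. The bound of Cheng and Gao \cite[Theorem~1]{CG} is a constant times $\Lambda M^{-s}$. We refine it by factors that are at most one.

Let $E_l:=\{\e^l\le\bom<\e^{l+1}\}$ for $l\in\mathbb Z$. Let $\Pi$ and $\Pi_l$ be projections that do not depend on $y$, commute with $\bsig$, and satisfy $\Pi\bom=\bom$ and $\Pi_lE_l=E_l$. The identity is always an allowed choice. Define
\[
\mu(k,l):=\tau[\bom E_lP_k],\qquad\nu(k,l):=\|P_k\bom^{1/2}E_lP_k\|_2^2,\qquad\pi(k,l):=\Tr[\bsig P_k\Pi_l],
\]
and, with $d$ ranging over $\mathbb Z$,
\begin{gather*}
a:=\sup_d\sum_k\mu(k,k+d),\qquad b:=\sup_d\sum_k\nu(k,k+d),\qquad\gamma:=\sup_d\sum_k\pi(k,k+d),\\
b_0:=\sum_k\|P_k\bom^{1/2}P_k\|_2^2 .
\end{gather*}
These four numbers lie in $(0,1]$, and $b\le a$ because $\nu\le\mu$.

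\begin{theo}[A refined one-shot achievability]\label{theo:upper}
There is a constant $C_s$, depending only on $s$, such that
\[
\varepsilon(M)\le C_s\,\Lambda M^{-s}\cdot\begin{cases}a^{1-2s}(b\gamma)^s,&0<s<\frac12,\\[2pt] \big(b_0\Tr[\bsig\Pi]\big)^{1/2},&s=\frac12 .\end{cases}
\]
\end{theo}

We first relate the error to a testing problem. The following lemma is the soft covering analogue of the two-sided bound of Regula and Cheng \cite{RC}, and it is closely related to the noncommutative Rosenthal inequalities \cite{JX}. For the upper bound, compare \cite[Lemma~3.2]{Wil}. The lower bound follows the approximation strategy of Haagerup and Musat \cite{HM}, with a product of unitaries in place of a truncation.

\begin{lemm}\label{lemm:test}
Let $\Psi$ be the maximum of $\tau[\brho T]$ over Hermitian families $T$ with $\E T=0$, $\|T\|_\infty\le1$ and $\E T^2\le1/M$. Then $\Psi/16\le\varepsilon(M)\le\Psi$.
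\end{lemm}

\begin{proof}
Let $Y_1,\dots,Y_M$ be the codewords and $\brho^{\cC}=\frac1M\sum_i\brho_{Y_i}$. The projection $H=\{\brho^{\cC}-\E\brho>0\}$ is a symmetric function of the codewords. Put $T_y=\E[H\mid Y_1=y]-\E H$. Then $\E T=0$, $\|T\|_\infty\le1$, and
\[
\varepsilon(M)=\E\Tr[(\brho^{\cC}-\E\brho)H]=\tau[\brho T].
\]
By independence, $0\le\E(H-\sum_iT_{Y_i})^2=\E H^2-M\,\E T^2$. So $\E T^2\le1/M$, which proves the upper bound.

For the lower bound, consider the norm
\[
\|A\|_{(M)}:=\max\big\{\|A\|_\infty,\ \|M\,\E A^*A\|_\infty^{1/2},\ \|M\,\E AA^*\|_\infty^{1/2}\big\}.
\]
It is invariant under adjoints, and $\|VAV'\|_{(M)}\le\|V\|_\infty\|A\|_{(M)}\|V'\|_\infty$ for constant $V,V'$. Every Hermitian family $A$ with $\E A=0$ satisfies $|\tau[\brho A]|\le\Psi\|A\|_{(M)}$.

Let $T$ attain $\Psi$. Put $t=\frac14$, $B=\e^{\ii tT}-1-\ii tT$ and $V=\E\e^{\ii tT}=1+\E B$. We have $B=T\varphi(T)T$ for a function $\varphi$ with $|\varphi|\le t^2/2$. Hence $\|B\|_{(M)}\le t^2/2$, and the Cauchy--Schwarz inequality gives $\|\E B\|_\infty\le t^2/(2M)$. For the unitary $U=\e^{\ii tT_{Y_1}}\cdots\e^{\ii tT_{Y_M}}$,
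\[
\E[U\mid Y_i=y]-\E U=V^{i-1}(\ii tT_y+B_y-\E B)V^{M-i}=:\ii tT_y+\Delta^{(i)}_y .
\]
Here $\E\Delta^{(i)}=0$. Since $\|V\|_\infty\le1$ and $\|V^j-1\|_\infty\le jt^2/(2M)$, we have $\|\Delta^{(i)}\|_{(M)}\le t^2+t^3/2\le2t^2$. Therefore
\[
2\varepsilon(M)\ge\operatorname{Im}\E\Tr[(\brho^{\cC}-\E\brho)U]=t\Psi+\frac1M\sum_i\tau\big[\brho\operatorname{Im}\Delta^{(i)}\big]\ge(t-2t^2)\Psi=\frac\Psi8 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:upper}]
Let $T$ attain $\Psi$, and suppose first that $s<\frac12$. By \eqref{eq:oneshot},
\[
\Psi=\Lambda\sum_{j,k,l}\tau[B_{kjl}T],\qquad B_{kjl}:=\bsig^{s/2}P_k\,\bom^{1-s}E_l\,P_j\bsig^{s/2}.
\]
Exchanging $j$ and $k$ conjugates a term, so it suffices to treat $j\le k$. For a positive family $A$, H\"older's inequality gives
\begin{equation}\label{eq:block}
\|P_kAP_j\|_r\le\|P_kA^{1/2}\|_{2r}\|A^{1/2}P_j\|_{2r}=\|P_kAP_k\|_r^{1/2}\|P_jAP_j\|_r^{1/2}.
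\end{equation}
We apply this to $A=\bom^{1-s}E_l$, which is bounded above both by $\e^{-sl}\bom E_l$ and by $\e^{(1/2-s)(l+1)}\bom^{1/2}E_l$. This yields
\begin{align*}
\|B_{kjl}\|_1&\le\e^{s(j+k+2)/2}\,\e^{-sl}\,\big(\mu(k,l)\mu(j,l)\big)^{1/2},\\
\|B_{kjl}\|_2&\le\e^{s(j+k+2)/2}\,\e^{(1/2-s)(l+1)}\big(\nu(k,l)\nu(j,l)\big)^{1/4}.
\end{align*}
Moreover, $B_{kjl}=P_k\Pi_lB_{kjl}$ and $\|TP_k\Pi_l\|_2^2\le\Tr[P_k\Pi_l]/M\le\e^{-k}\pi(k,l)/M$. Hence
\[
|\tau[B_{kjl}T]|\le\min\Big\{\|B_{kjl}\|_1,\ \|B_{kjl}\|_2\big(\e^{-k}\pi(k,l)/M\big)^{1/2}\Big\}.
\]
Write $j=k-h$ and $l=k+d$. The exponential factors then no longer depend on $k$. Summing over $k$ by H\"older's inequality, with exponents $(2,2)$ and $(4,4,2)$ respectively, we get
\[
\Psi\le2\sqrt{\e}\,\Lambda\sum_{h\ge0}\e^{-sh/2}\sum_{d\in\mathbb Z}\min\Big\{a\,\e^{-sd},\ (b\gamma/M)^{1/2}\,\e^{(1/2-s)d}\Big\}.
\]
The two entries of the minimum agree at the real number $d$ with $\e^d=a^2M/(b\gamma)$, where their value is $a^{1-2s}(b\gamma/M)^s$. The minimum decays geometrically on both sides of that point. This proves the first bound.

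For $s=\frac12$, we do not split over $l$. Put $B_{kj}=\bsig^{1/4}P_k\bom^{1/2}P_j\bsig^{1/4}$, so that $B_{kj}=P_k\Pi B_{kj}$, and let $\nu_k=\|P_k\bom^{1/2}P_k\|_2^2$. For $j=k-h$, the same Hilbert--Schmidt estimate gives
\[
|\tau[B_{kj}T]|\le\sqrt{\e}\,\e^{-h/4}(\nu_k\nu_j)^{1/4}\big(\Tr[\bsig P_k\Pi]/M\big)^{1/2}.
\]
Summing over $k$ by H\"older's inequality, and then over $h\ge0$, proves the second bound.
\end{proof}

\subsection{Random I.I.D.\ Codebook}

\begin{prop}[Achievability for the i.i.d.\ codebook]\label{prop:ach-iid}
For the random i.i.d.\ codebook in Theorem~\ref{theo:main}, we have $\varepsilon_n(M)\lesssim n^{-\beta}M^{-s}\e^{nf(s,\sigma)}$ for all $n$ and $M$.
\end{prop}

\begin{proof}
Let $s<\frac12$, so that $v>0$. Since $\sum_k\mu(k,k+d)\le\Pr[|\mathsf Z-d|<1]$, inequality \eqref{eq:BE} gives $b\le a\lesssim n^{-1/2}$. If $\chi=1$, Lemma~\ref{lemm:dephase} in the appendix gives $b\lesssim n^{-1}$. Thus
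\begin{equation}\label{eq:ab}
a\lesssim n^{-1/2},\qquad b\lesssim n^{-(1+\chi)/2}.
\end{equation}
If $\zeta=0$, take $\Pi_l=1$. If $\zeta=1$, take $\Pi_l=\ind_{[l,l+1)}(G_n)$, which is allowed because $L\bom=G_n\bom$. In this case $G-\log\sigma$ is not a scalar, since otherwise \eqref{eq:singular} would give $v=0$. It therefore has positive variance in the invertible state $\sigma$, and \eqref{eq:BE} shows that
\begin{equation}\label{eq:Giid}
\Tr[\bsig\,\ind_J(G_n-K)]\lesssim(1+|J|)\,n^{-1/2}.
\end{equation}
For $J=[d-1,d+1]$, the left side bounds $\sum_k\pi(k,k+d)$. So $\gamma\lesssim n^{-\zeta/2}$ in both cases, and $a^{1-2s}(b\gamma)^s\lesssim n^{-\beta}$.

For $s=\frac12$, take $\Pi=1$. Lemma~\ref{lemm:dephase} and the bound $b_0\le1$ give $b_0\lesssim n^{-\chi/2}$. In each case, Theorem~\ref{theo:upper} completes the proof.
\end{proof}

\subsection{Random Constant Composition Codebook}\label{sec:ach-cc}

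A word of type $p$ uses each component of the channel a fixed number of times. This confines all outputs to a subspace. Let $\cX_0,\dots,\cX_\kappa$ be the components, let $p_j=p(\cX_j)$, and let $O_j$ project onto the span of the supports of the $\rho_x$ with $x\in\cX_j$. These projections are mutually orthogonal and sum to the identity. Define
\[
\Pi:=\sum O_{j_1}\otimes\cdots\otimes O_{j_n},
\]
where the sum is over the strings in which each $j$ occurs $np_j$ times.

\begin{lemm}\label{lemm:comp}
The operators $\sigma$ and $\omega_x$ commute with every $O_j$, and so does $G$ when $\zeta=1$. Also $O_j\omega_x=\omega_x$ for $x\in\cX_j$. For every $\eta\ge0$ that commutes with the $O_j$,
\begin{equation}\label{eq:comp1}
\Tr[\Pi\,\eta^{\otimes n}]\lesssim n^{-\kappa/2}(\Tr\eta)^n .
\end{equation}
If $\zeta=1$ and $s<\frac12$, then, uniformly over intervals $J$ and over such $\eta$ in a neighborhood of $\sigma$,
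\begin{equation}\label{eq:comp2}
\Tr[\Pi\,\ind_J(G_n-K)\,\eta^{\otimes n}]\lesssim(1+|J|)\,n^{-(\kappa+1)/2}(\Tr\eta)^n .
\end{equation}
\end{lemm}

\begin{proof}
On the range of $A_x$, which is the range of $\omega_x$, the operator $\sigma^{-s/2}O_j\sigma^{s/2}$ acts as the identity if $x\in\cX_j$ and as zero otherwise. By \eqref{eq:fixed},
\[
\sigma^{-s/2}O_j\sigma^{1+s/2}=\sum_{x\in\cX_j}p(x)\,\omega_x .
\]
The right side is Hermitian, so $O_j$ commutes with $\sigma^{1+s}$ and hence with $\sigma$. The claims about $\omega_x$ follow. The displayed operator equals $O_j\sigma$, and $G$ commutes with it, so $G$ commutes with its support projection $O_j$.

Next,
\[
\Tr[\Pi\,\eta^{\otimes n}]=\Big(n!\prod_j\frac{p_j^{np_j}}{(np_j)!}\Big)\prod_j\Big(\frac{\Tr[O_j\eta]}{p_j}\Big)^{np_j}.
\]
Stirling's formula and the weighted arithmetic-geometric mean inequality give \eqref{eq:comp1}.

For \eqref{eq:comp2}, recall that $v>0$. By \eqref{eq:singular}, $G-\log\sigma$ is then non-scalar on the range of some $O_j$. Its variance in the state $O_j\eta/\Tr[O_j\eta]$ is bounded below for $\eta$ near $\sigma$. Condition on a string $(j_1,\dots,j_n)$ occurring in $\Pi$. The outcome of measuring $G_n-K$ is a constant plus a sum of independent bounded variables, of which $np_j$ have that variance. Now \eqref{eq:BE} and \eqref{eq:comp1} give \eqref{eq:comp2}.
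\end{proof}

\begin{prop}[Achievability for the constant composition codebook]\label{prop:ach-cc}
For the random constant composition codebook in Theorem~\ref{theo:main}, we have $\varepsilon_n(M)\lesssim n^{-\beta}M^{-s}\e^{nf(s,\sigma)}$ for all admissible $n$ and all $M$.
\end{prop}

\begin{proof}
By Lemma~\ref{lemm:comp}, $\Pi$ commutes with $\bsig$ and $\Pi\bom=\bom$. Let $s<\frac12$. The proof of \eqref{eq:ab} applies unchanged. Take $\Pi_l=\Pi$ if $\zeta=0$, and $\Pi_l=\Pi\,\ind_{[l,l+1)}(G_n)$ if $\zeta=1$. Lemma~\ref{lemm:comp} with $\eta=\sigma$ gives $\gamma\lesssim n^{-(\zeta+\kappa)/2}$, so $a^{1-2s}(b\gamma)^s\lesssim n^{-\beta}$. For $s=\frac12$, Lemma~\ref{lemm:dephase} and \eqref{eq:comp1} give $b_0\Tr[\bsig\Pi]\lesssim n^{-(\chi+\kappa)/2}$. The claim follows from Theorem~\ref{theo:upper}.
\end{proof}

\section{Ensemble Converse}\label{sec:conv}

We now show that the bounds of Section~\ref{sec:ach} have the right order. Return to the one-shot setting \eqref{eq:oneshot}. For a threshold $r\in\mathbb R$ and a width $w\in\mathbb N\cup\{\infty\}$, define
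\begin{gather*}
F_k:=\{\e^{k+r-w}<\bom\le\e^{k+r}\},\qquad\overline W_k:=P_k\,\E[\bom F_k]\,P_k,\\
m_k:=\Tr\overline W_k,\qquad m:=\sum_km_k,\qquad N:=\sum_k\e^{-k}\,\|\overline W_k\|_2^2 .
\end{gather*}
Since $m=\Pr[r-w<\mathsf L-\lfloor\mathsf K\rfloor\le r]$, we have
\begin{equation}\label{eq:mass}
m\ge\Pr[r-w<\mathsf Z\le r-1].
\end{equation}
We speak of the \emph{commuting case} when $\bsig$ commutes with every $\bom_y$.

\begin{theo}[A one-shot ensemble converse]\label{theo:lower}
Suppose that $m>0$ and $\lambda\ge2N/m$.
\begin{enumerate}
\item[(a)] Let $w<\infty$. Put $\varrho=m$ in the commuting case and $\varrho=w$ otherwise. If $\e^{r-w}\ge4M\lambda\varrho/m$, then
\[
16\,\varepsilon(M)\ge\tfrac14\Lambda\,m\,\e^{-sr}-M^{-1/2}.
\]
\item[(b)] Let $s=\frac12$ and $w=\infty$, and let $\mathcal K\subset\mathbb Z$ be a finite set with $\sum_{k\notin\mathcal K}m_k\le m/4$. Put $\varrho=1$ in the commuting case and $\varrho=|\mathcal K|$ otherwise. If $\e^r\le M\lambda$, then
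\[
16\,\varepsilon(M)\ge\Lambda\,(m/4)^{3/2}(M\lambda\varrho)^{-1/2}-M^{-1/2}.
\]
\end{enumerate}
\end{theo}

\begin{proof}
We first reduce the problem to finding one test in each bin. Suppose that families $T_k$ satisfy
\begin{equation}\label{eq:Tk}
0\le T_k\le P_k,\qquad\E T_k^2\le P_k/M .
\end{equation}
Put $D=\sum_k\e^{sk/2}\bsig^{-s/2}P_k$ and $T=D(\sum_kT_k)D$. Since $0\le D\le1$, we have $0\le T\le1$ and $(\E T)^2\le\E T^2\le1/M$. So $T-\E T$ is allowed in Lemma~\ref{lemm:test}, and $\E T\le M^{-1/2}$. By \eqref{eq:oneshot},
\begin{equation}\label{eq:reduce}
16\,\varepsilon(M)\ge\Lambda\sum_k\e^{sk}\,\tau[\bom^{1-s}T_k]-M^{-1/2}.
\end{equation}

Next we remove the directions in which $\overline W_k$ is large. Let $\bom^{(k)}=\bom F_kP_k$ in the commuting case and $\bom^{(k)}=\bom F_k$ otherwise. Put
\[
S_k:=P_k\{\overline W_k\le\lambda\e^k\},\qquad W_k:=S_k\,\bom^{(k)}S_k .
\]
Then $\E W_k=S_k\overline W_kS_k$, and $0\le m_k-\tau[W_k]\le\|\overline W_k\|_2^2/(\lambda\e^k)$. Therefore
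\begin{equation}\label{eq:cut}
\E W_k\le\lambda\e^kP_k,\qquad\sum_k\tau[W_k]\ge m-\frac N\lambda\ge\frac m2 .
\end{equation}

(a) Take $T_k=\{W_k>M\lambda\e^k\}$. Then $T_k\le S_k$ and $T_k^2=T_k\le W_k/(M\lambda\e^k)$, so \eqref{eq:Tk} holds. For each $y$,
\[
\operatorname{rank}W_k\le\operatorname{rank}\bom^{(k)}\le\e^{w-r-k}\Tr\bom^{(k)} .
\]
The eigenvalues of $W_k$ that $T_k$ discards are at most $M\lambda\e^k$. It follows that
\[
\tau[\bom^{(k)}T_k]=\tau[W_kT_k]\ge\tau[W_k]-M\lambda\e^{w-r}\,\tau[\bom^{(k)}].
\]
We have $\sum_k\tau[\bom^{(k)}]=\varrho$. This is the definition of $m$ in the commuting case, and otherwise it holds because each nonzero eigenvalue of $\bom$ lies in exactly $w$ of the windows. Hence $\sum_k\tau[\bom^{(k)}T_k]\ge m/2-m/4$. Since $\e^{sk}\bom^{1-s}\ge\e^{-sr}\bom^{(k)}$, the claim follows from \eqref{eq:reduce}.

(b) Take $T_k=(M\lambda\e^k)^{-1/2}W_k^{1/2}$. Since $W_k\le\e^{k+r}P_k$ and $\e^r\le M\lambda$, condition \eqref{eq:Tk} follows from \eqref{eq:cut}. We have $\sum_{k\in\mathcal K}\tau[W_k]\ge m/4$ and $\sum_{k\in\mathcal K}\tau[\bom^{(k)}]\le\varrho$. Apply Lemma~\ref{lemm:trace} below to the direct sums over $k\in\mathcal K$ and $y$ of the operators $q(y)\bom^{(k)}_y$ and of the projections $S_k$. As $\bom^{1/2}\ge(\bom^{(k)})^{1/2}$, this gives
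\[
\sum_k\tau\big[\bom^{1/2}W_k^{1/2}\big]\ge(m/4)^{3/2}\varrho^{-1/2}.
\]
Substituting in \eqref{eq:reduce} completes the proof.
\end{proof}

\begin{lemm}[A trace inequality]\label{lemm:trace}
For a nonzero operator $\eta\ge0$ and a projection $S$,
\[
\Tr\big[\eta^{1/2}(S\eta S)^{1/2}\big]\ge(\Tr[S\eta])^{3/2}(\Tr\eta)^{-1/2}.
\]
\end{lemm}

\begin{proof}
Put $V=S\eta^{1/2}$. Then $S\eta S=VV^*$ and $S\eta^{1/2}S=V\eta^{-1/2}V^*$, so the left side equals $\Tr[(V^*V)^{3/2}\eta^{-1/2}]$. Let $u_i$ and $t_j$ be the nonzero eigenvalues of $V^*V$ and $\eta$, and let $c_{ij}$ be the squared overlap of the corresponding eigenvectors. The support of $V^*V$ lies in that of $\eta$, so $\sum c_{ij}u_i=\Tr[S\eta]$. Also $\sum c_{ij}t_j\le\Tr\eta$. The claim now follows from H\"older's inequality,
\[
\sum c_{ij}u_i\le\Big(\sum c_{ij}u_i^{3/2}t_j^{-1/2}\Big)^{2/3}\Big(\sum c_{ij}t_j\Big)^{1/3}.\qedhere
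\]
\end{proof}

At blocklength $n$, we control $N$ through the operators
\[
\Xi_u:=\bsig^{-1/4}\,\E[\bom^{1+\ii u}]\,\bsig^{-1/4},\qquad u\in\mathbb R .
\]
For each codebook, we will verify that there are $c,\delta>0$ such that
\begin{align}
\|\Xi_0\|_2&\lesssim n^{\kappa/4},\label{eq:X1}\\
\|\Xi_u\|_2&\lesssim n^{\kappa/4}\e^{-cnu^2}&&\text{for }|u|\le\delta,\text{ if }\zeta=0,\label{eq:X2}\\
\|\ind_J(G_n-K)\,\Xi_0\|_2&\lesssim(1+|J|)^{1/2}n^{(\kappa-1)/4}&&\text{for all intervals }J,\text{ if }\zeta=1\text{ and }s<\tfrac12 .\label{eq:X3}
\end{align}
The verification uses the single-letter operators
\begin{equation}\label{eq:xi}
\xi_{u,\theta}:=\sigma^{-1/4}\Big(\sum_xp(x)\,\e^{\ii\theta_x}\omega_x^{1+\ii u}\Big)\sigma^{-1/4},\qquad\theta\in\mathbb T:=(\mathbb R/2\pi\mathbb Z)^{\cX}.
\end{equation}

\subsection{Random I.I.D.\ Codebook}

\begin{prop}[Converse for the i.i.d.\ codebook]\label{prop:conv-iid}
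For the random i.i.d.\ codebook in Theorem~\ref{theo:main}, we have $\varepsilon_n(M)\gtrsim n^{-\beta}M^{-s}\e^{nf(s,\sigma)}$ whenever $n$ is large and $|\log M-nR|\le\sqrt n$.
\end{prop}

\begin{proof}
Here $\Xi_u=\xi_{u,0}^{\otimes n}$, and $\Xi_0=\bsig^{1/2}$ by \eqref{eq:fixed}. So \eqref{eq:X1} is immediate, \eqref{eq:X2} follows from Lemma~\ref{lemm:xi} in the appendix, and \eqref{eq:X3} is \eqref{eq:Giid}.

The rest of the proof applies to either codebook once \eqref{eq:X1}--\eqref{eq:X3} are known, so we keep $\kappa$ in the formulas. By \eqref{eq:flower}, $\Lambda M^{-s}\ge\e^{ns\MI}M^{-1/2}$. Since $\MI>0$, the term $M^{-1/2}$ in Theorem~\ref{theo:lower} is negligible compared with the claimed bound. Also, since $\bsig P_k\le\e^{k+1}P_k$,
\begin{equation}\label{eq:Nbound}
N\le\e\sum_k\big\|P_k\,\bsig^{-1/4}\,\E[\bom F_k]\,\bsig^{-1/4}P_k\big\|_2^2 .
\end{equation}
The right side does not decrease if $\bom F_k$ is replaced by a larger positive family.

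\emph{The case $s<\frac12$.} The variable $\mathsf Z$ has mean $nR$ and variance $nv>0$. The corresponding normal density is $\gtrsim n^{-1/2}$ within distance $3\sqrt n$ of $nR$. By \eqref{eq:mass} and the Berry--Esseen theorem, we can fix an integer $w$ such that, for large $n$,
\begin{equation}\label{eq:mlower}
m\ge n^{-1/2}\quad\text{whenever }|r-nR|\le2\sqrt n .
\end{equation}
We claim that there is a constant $C_1$ such that, for all $r$,
\begin{equation}\label{eq:Nclaim}
N\le C_1\,n^{(\zeta+\kappa)/2-1}.
\end{equation}

Suppose $\zeta=0$. Choose $\phi\ge\ind_{[-w,0]}$ as in \eqref{eq:phi}, with the $\delta$ of \eqref{eq:X2}. Replacing $\bom F_k$ by $\bom\,\phi(L-k-r)$ in \eqref{eq:Nbound} gives
\[
(N/\e)^{1/2}\le\Big\|\int_{-\delta}^\delta\hat\phi(u)\sum_k\e^{-\ii u(k+r)}P_k\Xi_uP_k\dd u\Big\|_2\le\int_{-\delta}^\delta|\hat\phi(u)|\,\|\Xi_u\|_2\dd u\lesssim n^{\kappa/4-1/2}.
\]
Suppose $\zeta=1$. Then $\bom F_k=\ind_{(k+r-w,\,k+r]}(G_n)\,\bom$. With $J=[r-w-1,r]$, we have
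\[
P_k\ind_{(k+r-w,\,k+r]}(G_n)\le P_k\ind_J(G_n-K).
\]
Hence $N\le\e\,\|\ind_J(G_n-K)\,\Xi_0\|_2^2$, and \eqref{eq:X3} applies. This proves \eqref{eq:Nclaim}.

Now set
\[
\lambda=2C_1n^{(\zeta+\kappa-1)/2},\qquad\e^r=4w\e^wM\lambda\,n^{\chi/2}.
\]
Then $|r-nR|\le\sqrt n+O(\log n)$, so \eqref{eq:mlower} holds for large $n$. Consequently $\lambda\ge2N/m$ and $\varrho/m\le wn^{\chi/2}$, and Theorem~\ref{theo:lower}(a) applies. Its main term is
\[
\tfrac14\Lambda m\e^{-sr}\gtrsim\Lambda M^{-s}\,n^{-\frac12-\frac s2(\chi+\zeta+\kappa-1)}=\Lambda M^{-s}n^{-\beta}.
\]

\emph{The case $s=\frac12$.} Take $w=\infty$ and $r=\log M$. By \eqref{eq:mass}, $m\ge\Pr[\mathsf Z\le nR-\sqrt n-1]$. For large $n$, this is at least a constant $m_*>0$. Indeed, if $v>0$ we use $\bar R\le R$ and the Berry--Esseen theorem, and if $v=0$ then $\mathsf Z=n\bar R$ with $\bar R<R$.

Replacing $\bom F_k$ by $\bom$ in \eqref{eq:Nbound} gives $N\le\e\|\Xi_0\|_2^2\lesssim n^{\kappa/2}$. We can thus choose $\lambda\asymp n^{\kappa/2}$ with $\lambda\ge\max\{1,2N/m\}$. Finally, $m_k\le\Pr[\lfloor\mathsf K\rfloor=k]$ and $\operatorname{Var}\mathsf K\lesssim n$. Chebyshev's inequality provides a set $\mathcal K$ with $|\mathcal K|\lesssim\sqrt n$ and $\sum_{k\notin\mathcal K}m_k\le m_*/4$. So $\varrho\lesssim n^{\chi/2}$, and the main term in Theorem~\ref{theo:lower}(b) is $\gtrsim\Lambda M^{-1/2}n^{-(\chi+\kappa)/4}$.
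\end{proof}

\subsection{Random Constant Composition Codebook}

Let $\mathbb T_0\subset\mathbb T$ be the subtorus of phases that are constant on each component, and let $d(\theta)$ be the distance from $\theta$ to $\mathbb T_0$. The codimension of $\mathbb T_0$ is $|\cX|-1-\kappa$.

\begin{prop}[Converse for the constant composition codebook]\label{prop:conv-cc}
For the random constant composition codebook in Theorem~\ref{theo:main}, we have $\varepsilon_n(M)\gtrsim n^{-\beta}M^{-s}\e^{nf(s,\sigma)}$ whenever $n$ is admissible and large and $|\log M-nR|\le\sqrt n$.
\end{prop}

\begin{proof}
By the preceding proof, it suffices to verify \eqref{eq:X1}--\eqref{eq:X3}. The codeword law is $p^{\otimes n}$ conditioned on the type class $T_p^n$. We write the indicator of $T_p^n$ as an integral against the Haar probability measure on $\mathbb T$. With $\Pi$ as in Section~\ref{sec:ach-cc}, this gives
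\begin{equation}\label{eq:type}
\Xi_u=\Pi\,\Xi_u=\frac1{p^{\otimes n}(T_p^n)}\int_{\mathbb T}\e^{-\ii n\sum_xp(x)\theta_x}\;\Pi\,\xi_{u,\theta}^{\otimes n}\dd\theta .
\end{equation}
By Stirling's formula, $p^{\otimes n}(T_p^n)\asymp n^{-(|\cX|-1)/2}$. Hence, for each fixed $c>0$,
\begin{equation}\label{eq:gauss}
\frac1{p^{\otimes n}(T_p^n)}\int_{\mathbb T}\e^{-cn\,d(\theta)^2}\dd\theta\lesssim n^{\kappa/2}.
\end{equation}
Apply \eqref{eq:comp1} to $\eta=\xi_{u,\theta}\xi_{u,\theta}^*$, and then Lemma~\ref{lemm:xi}. For $u=0$, and for all $|u|\le\delta$ when $\zeta=0$, we get
\[
\|\Pi\,\xi_{u,\theta}^{\otimes n}\|_2\lesssim n^{-\kappa/4}\,\e^{-cn(u^2+d(\theta)^2)}.
\]
Together with \eqref{eq:type} and \eqref{eq:gauss}, this proves \eqref{eq:X1} and \eqref{eq:X2}.

Now let $\zeta=1$ and $s<\frac12$. We claim that, for all $\theta$,
\[
\|\ind_J(G_n-K)\,\Pi\,\xi_{0,\theta}^{\otimes n}\|_2\lesssim(1+|J|)^{1/2}\,n^{-(\kappa+1)/4}\,\e^{-cn\,d(\theta)^2/2}.
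\]
On $\mathbb T_0$ we have $\xi_{0,\theta}\xi_{0,\theta}^*=\sigma$. So in a neighborhood of $\mathbb T_0$, the claim follows from \eqref{eq:comp2} and Lemma~\ref{lemm:xi}. Outside that neighborhood, $d(\theta)$ is bounded below, and half of the exponential decay in Lemma~\ref{lemm:xi} absorbs the power of $n$. Integrating as before gives \eqref{eq:X3}.
\end{proof}

\section{Conclusions}\label{sec:concl}

For finite c-q channels with positive mutual information, we have determined the expected trace distance of soft covering up to constant factors. The result covers every fixed rate above the mutual information and both the i.i.d.\ and the constant composition random codebooks. Both exponents of Cheng and Gao are exact, and the polynomial correction is determined by the optimal R\'enyi order and three single-letter indices.

Our constants depend on the rate, and we have not identified a leading constant. It would be interesting to describe the transitions as $R$ approaches the mutual information or as the optimal order approaches $2$. The converse concerns the average over random codebooks, so it does not limit what a specially designed codebook can achieve.

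\appendix
\section{Two Fourier Estimates}\label{app}

For every bounded interval $J$ and every $\delta>0$, there is a Schwartz function $\phi$ with
\begin{equation}\label{eq:phi}
\phi\ge\ind_J,\qquad\phi(z)=\int_{-\delta}^\delta\hat\phi(t)\,\e^{\ii tz}\dd t,
\end{equation}
where $\hat\phi$ is smooth and supported in $[-\delta,\delta]$. To obtain one, square the Fourier transform of a sufficiently narrow even bump function and multiply by a constant.

The first estimate is the source of the quantum term in $\beta$.

\begin{lemm}\label{lemm:dephase}
If $\chi=1$, then $b\lesssim n^{-1}$ and $b_0\lesssim n^{-1/2}$ for both codebooks.
\end{lemm}

\begin{proof}
For real $t,t',u,u'$, put
\[
\Gamma_x:=\Tr\big[\sigma^{\ii t}\omega_x^{1/2+\ii u}\sigma^{\ii t'}\omega_x^{1/2+\ii u'}\big].
\]
The Cauchy--Schwarz inequality gives $|\Gamma_x|\le\Tr\omega_x$. Fix $x$ such that $\omega_x$ does not commute with $\sigma$, and work in an eigenbasis of $\omega_x$ with eigenvalues $\lambda_j\ge0$. There are $j,k$ with $\lambda_j\ne\lambda_k$ and $h:=(\log\sigma)_{jk}\ne0$. Put $B=\sigma^{\ii t}\omega_x^{1/2+\ii u}\sigma^{\ii t'}$ and $z_j=\lambda_j^{1/2+\ii u}$. Uniformly in $u$,
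\[
B_{jk}=\ii h\,(tz_k+t'z_j)+O(t^2+t'^2),\qquad B_{kj}=\ii\bar h\,(tz_j+t'z_k)+O(t^2+t'^2).
\]
The matrix $\left(\begin{smallmatrix}z_k&z_j\\z_j&z_k\end{smallmatrix}\right)$ has singular values $|z_k\pm z_j|\ge|\sqrt{\lambda_k}-\sqrt{\lambda_j}|>0$. So $|B_{jk}|^2+|B_{kj}|^2\gtrsim t^2+t'^2$ for small $t,t'$. Only the diagonal of $B$ contributes to $\Gamma_x$, and $\|B\|_2^2=\Tr\omega_x$. Therefore
\[
|\Gamma_x|^2\le\Tr\omega_x\,\big(\Tr\omega_x-|B_{jk}|^2-|B_{kj}|^2\big).
\]
The $n$-letter quantity $\Gamma:=\tau[\bsig^{\ii t}\bom^{1/2+\ii u}\bsig^{\ii t'}\bom^{1/2+\ii u'}]$ equals $(\sum_xp(x)\Gamma_x)^n$ for the i.i.d.\ codebook and $\prod_x\Gamma_x^{np(x)}$ for the constant composition codebook. Hence there are $c,\delta>0$ such that
\begin{equation}\label{eq:Gamma}
|\Gamma|\le\e^{-cn(t^2+t'^2)}\qquad\text{for }|t|,|t'|\le\delta\text{ and all }u,u'.
\end{equation}

Take $\phi\ge\ind_{[-1,1]}$ as in \eqref{eq:phi}. For $z\in[k,k+1]$, we have $P_k\le\phi(K-z)$ and $\bom^{1/2}E_{k+d}\le\bom^{1/2}\phi(L-z-d)$. The expression $\tau[ABAB]=\|A^{1/2}BA^{1/2}\|_2^2$ is monotone in each of the positive families $A$ and $B$. Thus
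\begin{align*}
\sum_k\nu(k,k+d)&\le\int_{\mathbb R}\tau\Big[\big(\phi(K-z)\,\bom^{1/2}\phi(L-z-d)\big)^2\Big]\dd z\\
&=2\pi\iiint\hat\phi(t)\hat\phi(t')\hat\phi(u)\hat\phi(u')\,\e^{-\ii d(u+u')}\,\Gamma\dd t\dd t'\dd u,\qquad u':=-t-t'-u .
\end{align*}
The equality follows by expanding in the spectral projections of $K$ and $L$ and using Fourier inversion. By \eqref{eq:Gamma}, the last integral is $O(n^{-1})$, uniformly in $d$. In the same way,
\[
b_0\le\int_{\mathbb R}\tau\big[(\phi(K-z)\bom^{1/2})^2\big]\dd z=2\pi\int\hat\phi(t)\hat\phi(-t)\,\tau\big[\bsig^{\ii t}\bom^{1/2}\bsig^{-\ii t}\bom^{1/2}\big]\dd t\lesssim n^{-1/2}.\qedhere
\]
\end{proof}

The second estimate shows that singularity and the components are the only obstacles to the decay of the operators \eqref{eq:xi}. For the i.i.d.\ codebook we consider only $\theta=0$, and we set $d(0)=0$.

\begin{lemm}\label{lemm:xi}
There are $c,\delta>0$ such that $\|\xi_{u,\theta}\|_2\le\e^{-c(u^2+d(\theta)^2)}$ for $u=0$ and all $\theta$. If $\zeta=0$, the same bound holds for all $|u|\le\delta$.
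\end{lemm}

\begin{proof}
By \eqref{eq:fixed}, the column $V=\big(\sqrt{p(x)}\,\omega_x^{1/2}\sigma^{-1/2}\big)_x$ is an isometry from $\cH_B$ to $\bigoplus_x\cH_B$. Let $U=\bigoplus_xU_x$, where each $U_x$ is a function of $\omega_x$. Put
\[
C:=V^*UV,\qquad\Delta(U):=\big((UV-VC)\sigma^{1/2},\ C\sigma^{1/2}-\sigma^{1/2}C\big).
\]
The map $\Delta$ is linear, and $\|\Delta(U)\|^2$ denotes the sum of the two squared Hilbert--Schmidt norms. If $U$ is unitary, then $\|\sigma^{1/2}C\|_2\le1$ and $\|C\sigma^{1/2}\|_2^2=1-\|(UV-VC)\sigma^{1/2}\|_2^2$. Expanding the squared norm of the second entry of $\Delta(U)$, we find
\begin{equation}\label{eq:defect}
\|\sigma^{1/4}C\sigma^{1/4}\|_2^2=\Tr[C^*\sigma^{1/2}C\sigma^{1/2}]\le1-\tfrac12\|\Delta(U)\|^2 .
\end{equation}
Let $H_{u,\theta}=\bigoplus_x(u\log\omega_x+\theta_x)$. For $U=\exp(\ii H_{u,\theta})$, the operator $\sigma^{1/4}C\sigma^{1/4}$ is $\xi_{u,\theta}$.

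Suppose that $\Delta(U)=0$, with $U$ Hermitian or unitary. Then $UV=VC$, the operator $C$ is Hermitian or unitary respectively, and $C$ commutes with $\sigma$. It follows that $U_x\omega_x=\omega_xC$ for every $x$. We draw two conclusions.
\begin{enumerate}
\item[(i)] If every $U_x$ is a scalar $z_x$, then $\rho_x(C-z_x)=0$ by \eqref{eq:tilt}. Since $C$ is normal, letters with different $z_x$ have orthogonal outputs. So $z_x$ is constant on each component.
\item[(ii)] If $U=H_{u,\theta}$ with $u\ne0$, then taking adjoints gives \eqref{eq:singular} with $G=C/u$ and $g_x=-\theta_x/u$. So $\zeta=1$.
\end{enumerate}

The derivative of $(u,\theta)\mapsto\Delta(\exp(\ii H_{u,\theta}))$ at the origin is $(u,\theta)\mapsto\ii\Delta(H_{u,\theta})$. Restrict $\theta$ to the directions orthogonal to $\mathbb T_0$ (to $\theta=0$ in the i.i.d.\ case), and restrict to $u=0$ if $\zeta=1$. By (i) and (ii), the derivative is injective on this subspace. Hence \eqref{eq:defect} gives the claimed bound near the origin of the subspace. This settles the i.i.d.\ case.

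In the constant composition case, Lemma~\ref{lemm:comp} shows that translating $\theta$ by an element of $\mathbb T_0$ multiplies each block $O_j\xi_{u,\theta}$ by a phase. This leaves $\|\xi_{u,\theta}\|_2$ unchanged, so the bound holds for all $\theta$ in an open neighborhood of $\mathbb T_0$. On the compact complement of that neighborhood, $\|\xi_{0,\theta}\|_2<1$ by (i) and \eqref{eq:defect}. By continuity, $\|\xi_{u,\theta}\|_2$ stays bounded away from $1$ there for small $u$. Decreasing $c$ and $\delta$ completes the proof.
\end{proof}

\end{document}
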